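# PRIVATE EVOLUTION FOR IPM OPTIMIZATION: ONE SCALE AND ONE QUADRATIC SUFFICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private Evolution (PE) builds differentially private (DP) synthetic data by repeatedly perturbing a synthetic dataset and privately choosing among the perturbations. Anonymous (2027) proves that a Frank–Wolfe version of PE attains error $\widetilde O((d^2/(n\varepsilon))^{1/3})$ in integral probability metrics (IPMs) induced by linear queries. That proof first analyzes an exponential-time selection algorithm on a dyadic grid of noise scales, and then transfers the guarantee to the private algorithm. We give a short direct proof of the full theorem. The convex hull of the variation pool contains every shortened copy of a variation, so the largest scale already supplies a step of the right length. This removes the auxiliary algorithm, the search for a scale, and the case analysis at the bottom of the grid. It also shows that a single scale is enough. We then shorten the proofs of the two accompanying lower bounds, each of which turns out to need only one convex quadratic query.

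## 1 INTRODUCTION

A synthetic dataset $S'$ can stand in for a sensitive dataset $S$ when the two give similar answers to the queries of interest. For a query class $\mathcal F$, the largest disagreement is the IPM $D_{\mathcal F}(S,S')$. Private Evolution (Lin et al., 2023) tries to make such a discrepancy small using only random variations of synthetic points and a private selection rule. For Lipschitz queries, its worst-case error decays like $(n\varepsilon)^{-1/d}$ (González Lara et al., 2025).

Anonymous (2027), which we call the *source paper*, studies smaller query classes. Its Theorem 4.2, which we take as its main theorem, shows that PE escapes this exponent for linear queries. The proof there has two stages. The first establishes convergence of a non-private algorithm that searches over all $m$-tuples of variations. It matches a noise scale to the current residual, splits each selected Gaussian into parallel and orthogonal parts, and treats residuals below the smallest scale separately. The second stage observes that Frank–Wolfe solves a relaxation of this search. This suggests a question:

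*Is the relaxation easier to analyze than the problem it relaxes?*

It is. If the pool contains $y$ and $y+\sigma\xi$, then its convex hull contains $y+s\xi$ for every $s\in[0,\sigma]$. The analysis can therefore take $s$ exactly proportional to the residual, however small that is. Expanding one square gives a point of the hull that contracts the error. Expanding a second square shows that Frank–Wolfe nearly matches that point. One moment bound controls both the selected Gaussians and the radius of the pool, so we need no orthogonal decomposition or tail integration.

The result is Theorem 4.1, and its entire proof is Appendix A.2. We keep from the source paper the choice of the best-aligned variation, the privacy accounting, and the final balancing of parameters. We import two standard facts, both also used there: DP composition, and the order of the expected maximum of independent Gaussians.

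The source paper also proves two barriers. Direct evolution can stall on three convex quadratic queries, and matching two such queries is NP-hard. Theorem 3.1 and Proposition 5.1 obtain each barrier from one query, with shorter proofs. They are independent of the main theorem.

### 1.1 Related work

**Convergence of PE.** The closest work is the source paper. The algorithm and the three results that we reprove are due to it, and we know of no other proof of its main theorem. The Wasserstein analyses of Lin et al. (2023), González Lara et al. (2025) and McMillan et al. (2026) all use geometrically spaced scales. The pattern of a contraction plus a per-round privacy error, which we retain, appears in González Lara et al. (2025). Outside the evolution framework, Ding et al. (2026) treat many IPMs by fitting private moments within a convex hull.

**Random search and Frank–Wolfe.** Zeroth-order methods can find a step length by trying a range of radii (Golovin et al., 2019) or by searching along a random line (Stich et al., 2013). Our observation is that optimizing over the hull already includes a search of the second kind. Private Frank–Wolfe over a polytope goes back to Talwar et al. (2014), and the selection rule is the exponential mechanism of McSherry & Talwar (2007). Our inner-loop estimate is the usual Frank–Wolfe argument (Frank & Wolfe, 1956; Jaggi, 2013), written out for a squared distance. The entropy and exponential-moment bounds we use are textbook devices.

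## 2 NOTATION AND PROBLEM SETUP

Norms are Euclidean and logarithms are natural. The domain $\mathcal X\subseteq B_2(0,R)\subset\mathbb R^d$ is convex and compact, with diameter $D$ and projection $\Pi_{\mathcal X}$. Datasets and pools are lists, so points may repeat. For a dataset $A$, let $m(A)$ be its mean and $f(A)$ the average of $f$ over it. Put $D_{\mathcal F}(S,S'):=\sup_{f\in\mathcal F}|f(S)-f(S')|$.

**Definition 2.1** (Differential privacy; Dwork et al., 2006)**.** *An algorithm $\mathcal A$ on $\mathcal X^n$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in\mathcal E]\le e^\varepsilon\Pr[\mathcal A(S')\in\mathcal E]+\delta$ for all events $\mathcal E$ whenever $S'$ is obtained from $S$ by replacing one record. When $\delta=0$ we write $\varepsilon$-DP.*

**Standard facts.** The main theorem uses the following two results.

- **(F1) Composition** (Bun & Steinke, 2016, Propositions 1.3 and 1.4, Lemma 2.3). An adaptive composition of $k$ mechanisms, each $\varepsilon_0$-DP, is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$, where $\rho=k\varepsilon_0^2/2$.
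- **(F2) Gaussian maxima** (a special case of Sudakov's inequality; Vershynin, 2018, Section 7.4). There is a universal $c\in(0,1]$ such that $\mathbb E\max_{k\le K}Z_k\ge c\sqrt{\log K}$ for independent standard normals $Z_1,\dots,Z_K$.

**Direct evolution.** The first lower bound concerns one target point $y$ and one synthetic point $x$, with objective $\Phi(x):=D_{\mathcal F}(\{y\},\{x\})$. A *proposal* is $\Pi_{\mathcal X}(x+\sigma h)$, where $h$ is a fresh draw from one of the laws in a fixed menu $P_1,\dots,P_L$. The law and the scale $\sigma>0$ may be chosen adaptively. In each round, the method moves to a minimizer of $\Phi$ among $x$ and that round's proposals, breaking ties arbitrarily.

## 3 ONE QUADRATIC QUERY STALLS DIRECT EVOLUTION

We start at a vertex of the cube and put the target at the opposite vertex. Projection cancels every coordinate of the noise that points outward, at any scale. Both barriers then follow by counting the coordinates that point inward.

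**Theorem 3.1** (Barriers at a vertex)**.** *Let $d\ge2$ and $\mathcal X=[-1,1]^d$, and fix laws $P_1,\dots,P_L$ on $\mathbb R^d$. In each case below there are a vertex $\theta$ and a class of $[0,1]$-valued queries with the stated properties. Here the target is $y=-\theta$, so $\min\Phi=\Phi(y)=0$, and the probability bound holds for every direct evolution method that starts at $\theta$ and makes at most $N$ proposals.*

1. ***Linear queries.*** *There are $d$ affine queries, $\Phi$ is convex, $\Phi(\theta)=1/3$, and the method leaves $\theta$ with probability at most $NL2^{-d}$.*
2. ***One quadratic query.*** *There is a single convex quadratic query, $\theta$ is a strict local minimum of $\Phi$ on $\mathcal X$, $\Phi(\theta)=3/4$, and the method leaves $\theta$ with probability at most $NLe^{-d/18}$.*

The proof is in Appendix A.1. The linear queries and the averaging over $\theta$ come from the source paper. The quadratic instance is different. It avoids that paper's analysis of the breakpoints of a projected ray, and saves a factor $d$.

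To recover the exact form of the source paper's Theorem 3.1, halve the affine queries and replace the quadratic $f$ by $\kappa f,\kappa f/2,\kappa f/3$ with $\kappa=4/67$. The initial values become $1/6$ and $3/67$, and the dynamics are unchanged.

## 4 ONE SCALE SUFFICES FOR PRIVATE MEAN MATCHING

Fix $S\in\mathcal X^n$ and write
$$\mu:=m(S),\qquad H(S'):=\tfrac12\|m(S')-\mu\|^2.$$
Any class of linear queries with coefficient norms at most one satisfies $D_{\mathcal F}(S,S')^2\le2H(S')$, so it is enough to bound $H$.

### 4.1 The algorithm

The procedure below is Algorithm 2 of the source paper. We record the weighted mean $x_q$ of the pool in place of the weight vector.

---

**Algorithm 1** Private mean-matching evolution (Anonymous, 2027)

**Require:** $S\in\mathcal X^n$; public $S_0\in\mathcal X^m$, integers $T,Q,K$, scales $\sigma_1,\dots,\sigma_L>0$, and $(\varepsilon,\delta)$.

1. Let $\varepsilon_0:=\big(\sqrt{2\log(1/\delta)+2\varepsilon}-\sqrt{2\log(1/\delta)}\big)/\sqrt{TQ}$ and $M:=m(1+KL)$.
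2. For $t=0,\dots,T-1$:
   - Form the pool $v_1,\dots,v_M$ from the points $y_1,\dots,y_m$ of $S_t$ and all $y_j+\sigma_\ell\xi_{jk\ell}$ with $j\le m$, $k\le K$, $\ell\le L$. The $\xi_{jk\ell}\sim N(0,I_d)$ are fresh and independent.
   - Let $B:=\max\{R,\max_i\|v_i\|\}$, $\lambda:=n\varepsilon_0/(4B^2)$ and $x_0:=\frac1M\sum_iv_i$.
   - For $q=0,\dots,Q-1$, draw $I$ with $\Pr(I=i)\propto e^{-\lambda\langle v_i,\,x_q-\mu\rangle}$ and let $x_{q+1}:=\dfrac{qx_q+2v_I}{q+2}$.
   - By any rule that makes no further access to $S$, choose $S_{t+1}\in\mathcal X^m$ with mean $\Pi_{\mathcal X}(x_Q)$.
3. Return $S_T$.

---

### 4.2 The guarantee

**Theorem 4.1** (Main theorem)**.** *Let $0<\alpha<R$, $0<\delta<1/2$, $0<\varepsilon\le\log(1/\delta)$, $m\ge1$ and $2\le K\le e^d$. Suppose that*
$$\sigma:=\max_\ell\sigma_\ell\ \ge\ \frac{D\sqrt{\log K}}{16d},$$
*and put $G_0^2:=R^2+\sigma^2\big(d+2\log(mKL)\big)$. There are $T$ and $Q$, given in (5) and depending only on public parameters, for which Algorithm 1 is $(\varepsilon,\delta)$-DP and*
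$$\mathbb E[H(S_T)]\le\frac{\alpha^2}2+CG_0^2\left(\frac{d^2\sqrt{\log(2R/\alpha)\log(1/\delta)}\,\log M}{(\log K)^2\,n\varepsilon}\right)^{2/3}$$
*for every $S$, every $S_0$ and every reconstruction rule. The constant $C$ is universal.*

The proof is in Appendix A.2.

**Recovering the original statement.** Theorem 4.2 of the source paper takes $\sigma_\ell=\alpha2^{\ell-1}\sqrt{\log K}/(16d)$ with $\alpha2^{L-1}\ge D$, which satisfies our hypothesis. Its bound has $C\alpha^2$ in place of $\alpha^2/2$, $\log(2/\delta)$ in place of $\log(1/\delta)$, and
$$G=R+\sigma\Big(\sqrt d+\sqrt{2\log(2TmKL/\delta)}\Big)\ \ge\ G_0$$
in place of $G_0$. It therefore follows from Theorem 4.1 over its whole parameter range.

**The role of the grid.** Theorem 4.1 allows $L=1$. The parameter $\alpha$ now only determines the iteration counts, and the bound (4), which holds for all $T$ and $Q$, has no $\alpha^2$ term.

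## 5 ONE QUADRATIC QUERY MAKES RECONSTRUCTION HARD

Like the source paper, we reduce from Max-Cut. Its reduction uses a second query to push records toward the vertices of the cube, together with a slack coordinate and a rounding estimate. All three can be dropped, by the familiar fact that a convex function on the cube attains its maximum at a vertex.

**Proposition 5.1** (Hardness of matching one query)**.** *There is $E_0\in(0,1)$ such that, for every fixed $m\ge1$ and $0\le\eta<E_0$, the following is NP-hard. Given a convex quadratic $f:[-1,1]^d\to[0,1]$ and $b\in[0,1]$, find a dataset $S'$ of $m$ points in the cube that minimizes $(f(S')-b)^2$ up to additive error $\eta$.*

The proof is in Appendix A.3. Listing the query and its target twice gives Proposition 5.1 of the source paper.

## 6 CONCLUSION

The convex relaxation was introduced to make selection efficient. It also supplies the step length, which is why the main theorem has a short proof and needs only one noise scale. The argument relies on the freedom to build the next dataset from a mean. It does not show that a single scale suffices for versions of PE whose next dataset must consist of generated variations.

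## A PROOFS

### A.1 Proof of Theorem 3.1

*Proof.* For a vertex $\theta$, let $a(x):=\langle\theta,x\rangle/d\in[-1,1]$, which equals $1$ only at $x=\theta$. Let $k_\theta(h):=\#\{j:\theta_jh_j<0\}$. A proposal $z=\Pi_{\mathcal X}(\theta+\sigma h)$ differs from $\theta$ in exactly $k_\theta(h)$ coordinates. The method can leave $\theta$ only through a proposal $z\ne\theta$ with $\Phi(z)\le\Phi(\theta)$.

**Linear queries.** Take $f_j(x):=\frac12+\frac13\big(\theta_jx_j-\frac12a(x)\big)\in[0,1]$. Then
$$\Phi(x)=\tfrac13\max_j\big|\theta_jx_j+\tfrac12(1-a(x))\big|$$
is convex and $\Phi(\theta)=1/3$. If $z\neq\theta$ shares a coordinate with $\theta$, then $\Phi(z)>1/3$. So leaving requires $k_\theta(h)\ge k_0:=d$.

**One quadratic query.** Take $f(x):=(3a(x)-1)^2/16\in[0,1]$. Since $f(-\theta)=1$, we have $\Phi=1-f$ and $\Phi(\theta)=3/4$. Moreover, $\Phi(z)\le3/4$ exactly when $z=\theta$ or $a(z)\le-1/3$, so $\theta$ is a strict local minimum. Since $a(z)\ge1-2k_\theta(h)/d$, leaving requires $k_\theta(h)\ge k_0:=2d/3$.

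**Choosing the vertex.** For fixed $h$ and uniform $\theta$, the count $k_\theta(h)$ is binomial with at most $d$ fair trials. Hence $\Pr_\theta(k_\theta(h)\ge k_0)\le p$, where $p=2^{-d}$ in the first case and $p=e^{-d/18}$ in the second. The latter is the inequality $\Pr(\mathrm{Bin}(d,\frac12)\ge\frac d2+u)\le e^{-2u^2/d}$ of Hoeffding (1963) at $u=d/6$. By averaging, some $\theta$ satisfies $\sum_\ell P_\ell(k_\theta\ge k_0)\le Lp$. While the method is at $\theta$, each proposal therefore permits leaving with conditional probability at most $Lp$. A union bound over the $N$ proposals finishes the proof. □

### A.2 Proof of Theorem 4.1

*Proof.* With $c$ from (F2), put
$$\Lambda:=\log\frac1\delta,\qquad\gamma:=\frac{c^2\log K}{10d}\le\frac1{10},\qquad\beta:=\frac{\sqrt\Lambda\,\log M}{n\varepsilon}.$$

**Privacy.** Fix the Gaussian draws and the randomness of the reconstruction rule, which are independent of $S$. The output is then a function of the $TQ$ selected indices. Given the earlier indices, replacing one record moves $\mu$ by at most $2R/n$, and so moves each exponent by at most $2\lambda BR/n\le\varepsilon_0/2$. Each weight and the sum of the weights change by a factor of at most $e^{\varepsilon_0/2}$, so each selection is $\varepsilon_0$-DP. In (F1) we have $\sqrt\rho=\sqrt{\Lambda+\varepsilon}-\sqrt\Lambda$, and thus $\rho+2\sqrt{\rho\Lambda}=\varepsilon$.

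**A moment bound.** If $\xi_1,\dots,\xi_J\sim N(0,I_d)$, then $\mathbb Ee^{\|\xi_i\|^2/4}=2^{d/2}$, and Jensen's inequality gives
$$\mathbb E\max_i\|\xi_i\|^2\le4\log\sum_i\mathbb Ee^{\|\xi_i\|^2/4}\le2d+4\log J.\tag{1}$$
In every round $B\le R+\sigma\max\|\xi_{jk\ell}\|$, so (1) with $J=mKL$ yields $\mathbb EB^2\le4G_0^2$.

**The hull contains a better point.** Condition on everything before round $t$, and let $r:=\mu-m(S_t)$, so that $\|r\|\le D$. Among the $K$ Gaussian vectors drawn for $y_j$ at the largest scale $\sigma$, let $\xi_j^\star$ be the first that maximizes $\langle r,\cdot\rangle$. By (F2), and by (1) with $\log K\le d$,
$$\mathbb E\langle r,\xi_j^\star\rangle\ge c\sqrt{\log K}\,\|r\|,\qquad\mathbb E\|\xi_j^\star\|^2\le6d.$$
Define
$$s:=\frac{c\sqrt{\log K}}{16d}\|r\|\le\sigma,\qquad z:=\frac1m\sum_{j=1}^m(y_j+s\xi_j^\star).$$
Each $y_j+s\xi_j^\star$ lies between the pool points $y_j$ and $y_j+\sigma\xi_j^\star$, so $z$ is in the convex hull of the pool. Since $z-\mu$ is the average of the identically distributed vectors $s\xi_j^\star-r$, convexity gives
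$$\mathbb E\|z-\mu\|^2\le\mathbb E\|s\xi_1^\star-r\|^2\le\|r\|^2-2sc\sqrt{\log K}\,\|r\|+6ds^2\le(1-\gamma)\|r\|^2.\tag{2}$$
The last step uses $\frac2{16}-\frac6{256}\ge\frac1{10}$.

**The inner loop nearly matches it.** Condition also on this round's Gaussian draws, which fixes $z$, $B$ and $\lambda$. Write $e_q:=x_q-\mu$. Given $e_q$, index $i$ is selected with probability $p_i\propto e^{-\lambda g_i}$, where $g_i:=\langle e_q,v_i-\mu\rangle$. Thus $p_i\le e^{-\lambda(g_i-\min g)}$, and
$$\lambda\sum_ip_i(g_i-\min g)\le\sum_ip_i\log\frac1{p_i}\le\log M.$$
Because $z$ is in the hull, $2\min g\le2\langle e_q,z-\mu\rangle\le\|e_q\|^2+\|z-\mu\|^2$. Together these give
$$2\,\mathbb E[g_I\mid e_q]\le\|e_q\|^2+A,\qquad A:=\|z-\mu\|^2+\frac{2\log M}\lambda.$$
Now square the identity $(q+2)e_{q+1}=qe_q+2(v_I-\mu)$ and use $\|v_I-\mu\|\le2B$. With $h_q:=\mathbb E\|e_q\|^2$,
$$(q+2)^2h_{q+1}\le q(q+2)h_q+2qA+16B^2.$$
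Multiplying by $\frac{q+1}{q+2}\le1$ gives $(q+1)(q+2)h_{q+1}\le q(q+1)h_q+2qA+16B^2$. Summing over $0\le q<Q$, we get $h_Q\le A+16B^2/Q$. Since $\varepsilon\le\Lambda$,
$$\frac1{\varepsilon_0}=\sqrt{TQ}\,\frac{\sqrt{2\Lambda+2\varepsilon}+\sqrt{2\Lambda}}{2\varepsilon}\le\frac{2\sqrt{TQ\Lambda}}\varepsilon,$$
and therefore
$$h_Q\le\|z-\mu\|^2+16B^2\Big(\frac1Q+\beta\sqrt{TQ}\Big).\tag{3}$$

**Summing over rounds.** As $\mu\in\mathcal X$, projection gives $2H(S_{t+1})\le\|e_Q\|^2$. Taking expectations in (3), and using (2) and $\mathbb EB^2\le4G_0^2$,
$$\mathbb EH(S_{t+1})\le(1-\gamma)\,\mathbb EH(S_t)+32G_0^2\Big(\frac1Q+\beta\sqrt{TQ}\Big).$$
Since $H\le2R^2$ on $\mathcal X^m$, it follows that for all $T,Q\ge1$,
$$\mathbb EH(S_T)\le2R^2e^{-\gamma T}+\frac{32G_0^2}\gamma\Big(\frac1Q+\beta\sqrt{TQ}\Big).\tag{4}$$
Choose
$$T:=\Big\lceil\frac2\gamma\log\frac{2R}\alpha\Big\rceil\le\frac4\gamma\log\frac{2R}\alpha,\qquad u:=(\beta^2T)^{1/3},\qquad Q:=\lceil1/u\rceil.\tag{5}$$
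The first term of (4) is at most $\alpha^2/2$. If $u\le1$, then $Q\le2/u$ and the parenthesis in (4) is at most $3u$. If $u>1$, we use $H\le2R^2\le2G_0^2u/\gamma$ instead. Either way,
$$\mathbb EH(S_T)\le\frac{\alpha^2}2+\frac{96G_0^2u}\gamma\le\frac{\alpha^2}2+96G_0^2\left(\frac{2\beta\sqrt{\log(2R/\alpha)}}{\gamma^2}\right)^{2/3}.$$
Substituting $\beta$ and $\gamma$ gives the theorem with $C=96(200/c^4)^{2/3}$. □

### A.3 Proof of Proposition 5.1

*Proof.* We use the gap form of Max-Cut (Papadimitriou & Yannakakis, 1991; Arora et al., 1998). There are rational constants $0<b'<b<1$ for which it is NP-hard to distinguish graphs whose largest cut contains at least a fraction $b$ of the edges from graphs where this fraction is at most $b'$. Put $E_0:=(b-b')^2$.

Given a graph on $\{1,\dots,d\}$ with edge set $E$, take the target $b$ and the query
$$f(x):=\frac1{4|E|}\sum_{\{i,j\}\in E}(x_i-x_j)^2.$$
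This is a nonnegative convex quadratic with $f(0)=0$. Its maximum over the cube is attained at a vertex, so it equals the largest cut fraction $\kappa\le1$. By continuity, the range of $f$ is $[0,\kappa]$.

If $\kappa\ge b$, then $m$ copies of a point with $f(x)=b$ have objective value $0$. If $\kappa\le b'$, then every dataset has objective value at least $E_0$. Evaluating the objective at an $\eta$-approximate minimizer, with $\eta<E_0$, distinguishes the two cases. □
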